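# Reading and Writing Wires: Tight Exponents for Learning Moore Machine Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Compositional automata learning* aims at a cost governed by the sum of the component sizes instead of their product. Existing algorithms query either the whole system or its individual components. We study the interfaces in between: in a synchronous network of $n$-state Moore machines with a known graph, each internal wire may be readable, writable at chosen ticks, both, or neither. We define two graph parameters $h\le w$ that determine, for every fixed architecture, the worst-case cost of learning the system-level behavior. With unlimited computation and hypotheses of polynomially many states, the optimal number of queries is $n^{h+1}$, up to an arbitrarily small error in the exponent. This holds unconditionally. In polynomial time, $O(mn^w)$ equivalence queries suffice, where $m$ is the counterexample length. If pseudorandom functions exist in $\mathsf{NC}^1$, then $n^{w-\varepsilon}$ are necessary even for $m\le n^\varepsilon$, and a class of architectures is learnable in polynomial time exactly when $w$ is bounded on it. In particular, writing all internal wires without reading any gives polynomial-time learning, even with feedback. Under the same assumption, reading all of them without writing any does not.

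**Keywords:** automata learning · compositional automata learning · Moore machine · query complexity

## 1 Introduction

**Automata Learning.** An active learner infers a black-box machine by running it on chosen inputs (*output queries*) and by proposing hypotheses that are either accepted or answered with a counterexample (*equivalence queries*). For a machine with $N$ states over fixed alphabets, L* [2] with the refinement of Rivest and Schapire [22] uses $O(N)$ equivalence queries and $O(N^2+N\log m)$ output queries, where $m$ bounds the counterexample length.

**Compositional Automata Learning.** A system made of $k$ components with $n$ states each can have $N=n^k$ states, although its description is short. Compositional algorithms try to avoid paying for this product. Most of them query only the whole system [14, 17, 18, 20]. Fujinami et al. [10] observed that a system integrator can also query each component separately. They modeled systems as *Moore machine networks* and obtained query bounds polynomial in the sum of the component sizes.

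This leaves a basic question. For a given network graph, how much access is needed to escape the product, and how much can be saved with less?

**Motivation: Partially Instrumented Systems.** Access is rarely all or nothing. A supplier may deliver several components in one sealed unit. A bus may be logged but closed to injection. A fault injector may override a signal that nobody records.

We therefore mark each internal wire as *readable*, *writable*, both, or neither (*hidden*). During a run, the learner sees the readable wires and may overwrite writable wires at ticks of its choice. Equivalence queries remain system-level. System-level learning and componentwise learning are the two extreme markings.

**Contribution: Two Widths Determine the Cost.** The *hidden width* $h$ is the largest number of components that feed one component through hidden wires, that component included. The *control width* $w$ is built similarly from unwritable wires, but it also merges such groups when they overlap along a walk of unreadable wires (Def. 2.4). The first width governs queries and the second governs efficient learning. Table 1 shows the four uniform markings.

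**Table 1.** Optimal exponents of $n$ for any graph with $k$ components and one output wire. The third column is for hypotheses with polynomially many states. In the last column, the upper bounds carry a factor $m$ and the lower bounds use Assumption 5.3.

| internal wires | $(h,w)$ | all queries, unlimited time | equivalence queries, polynomial time |
|---|---|---|---|
| hidden (system-level) | $(k,k)$ | $k+1$ | $k$ |
| read-only | $(1,k)$ | $2$ | $k$ |
| write-only | $(1,1)$ | $2$ | $1$ |
| read-write (componentwise) | $(1,1)$ | $2$ | $1$ |
| arbitrary | $(h,w)$ | $h+1$ | $w$ |

With system-level access, knowing the graph thus lowers the $n^{2k}$ queries of L* to about $n^{k+1}$, but never removes the product. Logging every wire removes the product from the query count but not from the running time. Writing removes it from both.

**Example 1.1 (mixed access).** Suppose a distributor receives the system input and has hidden wires to $c_1,\dots,c_r$. These form a chain $c_1\to\dots\to c_r$ that ends in the system output. If the chain wires are read-write, then $h=w=2$. If they are write-only, then $h=2$ but $w=r+1$. So reading can matter for running time once the marking is not uniform.

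**Contributions.** We prove the following worst-case bounds for every architecture (Def. 2.1) and every $\varepsilon>0$. Constants may depend on both.

- A computationally unbounded learner needs only $O(n^{h+1+\varepsilon})$ queries, using hypotheses with polynomially many states (Thm. 3.3). Every learner with such hypotheses needs $n^{h+1}/\operatorname{polylog}n$ queries (Thm. 5.2).
- One learner works for all architectures in time $n^{O(w)}m^{O(1)}$, with $O(mn^w)$ equivalence queries (Thm. 4.6).
- If pseudorandom functions exist in $\mathsf{NC}^1$, every polynomial-time learner needs $n^{w-\varepsilon}$ equivalence queries, even with counterexamples of length at most $n^\varepsilon$ (Thm. 5.4). Bounded control width then characterizes polynomial-time learnability (Cor. 5.5).

Hypotheses are Moore machines for the system-level behavior. They need not be networks on the given graph. This freedom is used by our algorithms and strengthens our lower bounds.

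**Related Work.** Besides [10], the closest compositional work is Moerman's [18], which learns each output separately and leaves cascades as future work. Abel and Reineke [1] learn one unknown machine in a serial composition. Ronca et al. [23] bound the sample complexity of cascades, and Caulfield and Seshia [8] study query learning of cross products of concept classes. Golatkar et al. [11] separate local from end-to-end tests on a particular chain of functions. To our knowledge, no earlier work determines the cost of learning from the graph and the interface.

Lower bounds for a single automaton are known [6, 16], but they do not require the target to decompose into small components. Angluin and Kharitonov [5] showed that intersections of unboundedly many automata are cryptographically hard to learn with membership queries. Thm. 5.4 uses their idea of making accepted words unforgeable, together with the input repetition of Pitt and Warmuth [21]. What it adds is the exact exponent for each fixed graph, in the presence of probes.

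Overwriting wires comes from the value injection queries of Angluin et al. [3, 4] for acyclic combinational circuits, and Lem. 4.3 is a constructive relative of their test path lemma. The majority strategy of §3 follows [12, 13]; see [9] for its use on automata. The data structure of §4 combines [15] and [22]. The counting of hits in Thm. 5.2 resembles Yun's argument for multiple discrete logarithms [24].

**Notations.** We write $[p]=\{0,\dots,p-1\}$. Words are indexed from $0$, and $v_{<i}$, $v_{\ge i}$, etc. denote prefixes and suffixes. The endpoints of an edge $e$ are $\operatorname{src}e$ and $\operatorname{tgt}e$. Logarithms are binary.

## 2 Problem Formalization by Instrumented Networks

### 2.1 Networks and Queries

We use the networks of [10], with an added marking of wires.

**Definition 2.1 (architecture).** An *architecture* $\mathcal A$ consists of the following.

- A finite directed graph, whose edges are called *wires*. Nodes without incoming wires are *input nodes*, nodes without outgoing wires are *output nodes*, and the other $k\ge1$ nodes are *components*. Every wire touches a component, so it is an input wire, an output wire or an *internal* wire. Every component is reachable from an input node and reaches an output node.
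- A finite alphabet $\Sigma_e\supseteq\{0,1\}$ for each wire $e$.
- A set of *readable* wires, consisting of all output wires and some internal wires, and a set of *writable* internal wires.

An internal wire that is neither readable nor writable is *hidden*.

An *$n$-state network* on $\mathcal A$ assigns to each component a complete deterministic Moore machine with at most $n$ states. Its input and output alphabets are the products of the alphabets of its incoming and outgoing wires. At every tick, each component *emits* letters determined by its state, and then moves according to the letters it *receives*.

We write $\ell$ for the largest size of a component input alphabet, $\sigma=\max_e|\Sigma_e|$, and $\Sigma^{\mathsf{in}}$ for the product of the alphabets of the input wires. The size $|\mathcal A|$ counts nodes, wires and letters.

**Definition 2.2 (probe query).** A *slot* is a pair $(e,t)$ of a writable wire and a tick. A *probe query* of length $T$ consists of a word in $(\Sigma^{\mathsf{in}})^T$ and an entry for each slot with $t<T$. The entry is either a letter (the slot is *forced*) or $*$ (the slot is *free*).

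The network is run from its initial states. A forced slot delivers its entry to the target of the wire, and otherwise internal wires deliver the emitted letter. The *answer* consists of the letters emitted on readable wires at ticks $0,\dots,T$.

If all internal wires are read-write, a probe query without free slots amounts to one output query per component. We use two immediate facts throughout.

- **(F1)** Entries at tick $t$ do not affect letters emitted at ticks $\le t$.
- **(F2)** Forcing a free slot with the letter emitted there does not change the run.

**Problem 2.3 (learning an instrumented network).**

- **Input:** $\mathcal A$, a bound $n\ge2$, and a teacher for an unknown $n$-state network. The teacher answers probe queries. Given a hypothesis Moore machine, it says "yes" or returns an input word on which the hypothesis and the unforced network have different system-level outputs.
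- **Output:** a hypothesis that received the answer "yes."

Let $m\ge1$ bound the lengths of the counterexamples received so far. As in [2], a time bound must hold at every moment of the run. When time is measured, a hypothesis is given by an initial state and Boolean circuits for its transition and output functions.

### 2.2 Hidden Width and Control Width

**Definition 2.4 (widths).** The *cone* $K(c)$ of a component $c$ consists of $c$ and all components that reach $c$ along unwritable internal wires. The *hidden cone* $K^\circ(c)$ is defined in the same way with hidden wires.

A *blind walk* is a sequence $c_0,\dots,c_r$ of components with an unreadable wire from each to the next. Repetitions and $r=0$ are allowed. Its *clusters* are the sets obtained from $K(c_0),\dots,K(c_r)$ by merging intersecting sets until all are disjoint.

The *hidden width* $h$ is the largest size of a hidden cone. The *control width* $w$ is the largest size of a cluster of a blind walk.

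Clearly $1\le h\le w\le k$.

## 3 A Query-Optimal Algorithm

In this section computation is free. Fix $\mathcal A$ and $\varepsilon>0$, and put
$$N=n^h,\qquad \eta=N^{-1-\varepsilon},\qquad \gamma=\frac{\eta}{2\sigma+2}.$$

**Algorithm 1** (majority learning). Start with all $n$-state networks as *candidates*, and repeat the following.

1. If some probe query has no answer shared by at least a $1-\gamma$ fraction of the candidates, ask it and discard the inconsistent candidates.
2. Otherwise every probe query $P$ has such a majority answer $f(P)$. Submit the minimal Moore machine for the system-level outputs that $f$ assigns to unforced queries. On a counterexample, discard all candidates that agree with the hypothesis on it.

Any two majorities intersect, so $f$ is consistent on prefixes. Moreover, $f$ is determined by the finite product of all candidates. Hence the hypothesis exists and both steps are computable.

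**On the Size of Hypotheses.** The product of all candidates is enormous. We show that the majority nevertheless has polynomially many states. The first step attributes each distinction made by $f$ to one hidden cone, the same for almost all candidates.

For an input word $u$ and a probe query $P$, let $uP$ feed $u$ with all slots free and then continue as $P$. Let $f_u(P)$ be the part of $f(uP)$ from tick $|u|$ on.

**Lemma 3.1.** In step 2, suppose $f_u\ne f_v$. There is a component $c$ such that, for all but an $\eta$ fraction of the candidates, the joint state of $K^\circ(c)$ after $u$ differs from that after $v$.

*Proof.* Choose $P$ with $f_u(P)\ne f_v(P)$ and with as few free slots as possible. We count ticks from the start of $P$.

If $P$ has no free slot, let $t$ be the first tick at which $f_u(P)$ and $f_v(P)$ differ, and let $e$ be a wire on which they then differ. Otherwise let $(e,t)$ be an earliest free slot, and let $P_\beta$ be $P$ with this slot forced to $\beta$. By minimality, $f_u(P_\beta)=f_v(P_\beta)$ for every $\beta\in\Sigma_e$. In both cases put $c=\operatorname{src}e$.

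All but an $\eta$ fraction of the candidates agree with $f$ on the at most $2\sigma+2$ queries $uP,vP,uP_\beta,vP_\beta$. We claim that the runs of such a candidate on $uP$ and $vP$

- (a) agree on readable wires and have no free slot at ticks $0,\dots,t-1$, and
- (b) emit different letters on $e$ at tick $t$.

This is immediate if $P$ has no free slot. Otherwise, (a) follows from $f_u(P_\beta)=f_v(P_\beta)$ and (F1). For (b), if both runs emitted $\beta$, then (F2) would give $f_u(P)=f_u(P_\beta)=f_v(P_\beta)=f_v(P)$.

A wire entering a member of $K^\circ(c)$ is an input wire, a writable wire, a readable wire, or a hidden wire from within $K^\circ(c)$. By (a), wires of the first three kinds deliver equal letters in both runs before tick $t$. Equal joint states after $u$ and $v$ would therefore remain equal up to tick $t$, contradicting (b). ∎

**Lemma 3.2.** Every hypothesis has at most $(2N)^{k/\theta^k}$ states, where $\theta=\varepsilon/(1+\varepsilon)$.

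*Proof.* Suppose it has $M$ states, and take one access word for each. These words have pairwise different functions $f_u$. Color each pair by a component given by Lem. 3.1.

We claim that, for each color $c$, any set of $y$ of these words has a subset of size at least $y^\theta/(2N)$ with no pair of color $c$. We may assume $y\ge2$. Draw $r=\lceil\log y/\log(1/\eta)\rceil$ candidates independently and uniformly. The *signature* of a word is the list of joint states of $K^\circ(c)$ that it reaches in these candidates. There are at most $N^r\le Ny^{1/(1+\varepsilon)}$ signatures.

A pair of color $c$ has equal signatures with probability at most $\eta^r\le1/y$. So for some draw there are fewer than $y/2$ such pairs. Delete one word from each of them, and take the largest signature class among the remaining words. It has no pair of color $c$, and its size is at least $y/(2N^r)\ge y^\theta/(2N)$.

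Apply the claim to the $k$ colors in turn. The final set has size at least $M^{\theta^k}/(2N)^k$. It contains no pair of any color, so it is a singleton. ∎

**Query Complexities.** We obtain the following bound.

**Theorem 3.3.** For every architecture and every $\varepsilon>0$, a deterministic learner solves Prob. 2.3 with $O(n^{h+1+\varepsilon})$ queries in total and with hypotheses of $n^{O(1)}$ states. Both implicit constants depend on $\mathcal A$ and $\varepsilon$, and no time bound is claimed.

*Proof.* There are initially $2^{O(n\log n)}$ candidates. The target is never discarded, and every query but the last discards at least a $\gamma$ fraction of the candidates. Hence there are $O(\gamma^{-1}n\log n)=O(n^{h+1+h\varepsilon}\log n)$ queries. Apply Lem. 3.2 and rescale $\varepsilon$. ∎

## 4 Our Clusterwise Learning Algorithm

Our efficient learner predicts the letters on all writable wires and output wires. A prediction for an unreadable wire cannot be checked directly. Instead, the learner *refutes* a letter by showing that forcing it changes something observable. The main task is to find refutations that generalize because they depend on the states of at most $w$ components.

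**Tests and Refuters.** A *history* is a probe query without free slots. A set $U$ of components is *closed* if it is a union of cones. Its *controls* are the input wires and writable wires with target in $U$. A *$U$-history* specifies letters on these controls only, and $z|_U$ denotes the restriction of a history $z$.

Every unwritable internal wire into a closed set $U$ starts in $U$. Thus $U$ behaves as an automaton on $U$-histories, with at most $n^{|U|}$ states and $\ell^{|U|}$ input letters. Disjoint sets have disjoint controls.

A *test* for $(U,t)$ is a Boolean function $g$ on $U$-histories of length $t$ such that $g(u)$ depends only on the state of $U$ after $u$. Each test we construct is evaluated by at most two probe queries of length at most $m$.

Let $\operatorname{src}e\in U$ and $a\in\Sigma_e$. A test $g$ is a *refuter* for $(e,a)$ if $g(u)=1$ implies that the letter emitted on $e$ after $u$ is not $a$. A readable wire $e$ has a *direct refuter* on $U=K(\operatorname{src}e)$: extend $u$ arbitrarily to a history, read $e$, and compare with $a$.

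**Hypotheses.** The learner keeps a *horizon* $\tau$ and a family of closed sets of size at most $w$. For each such set $U$ and each $t\le\tau$, it keeps a binary decision tree. Inner nodes are tests for $(U,t)$. Each leaf is labeled by a $U$-history of length $t$ that the tree sends to that leaf, and we identify leaves with their labels. A new tree is a single arbitrary leaf. Different leaves lead to different states of $U$, so a tree has at most $n^w$ leaves.

The trees for $U$ define an automaton. The empty history is its own *representative*. The representative $\langle vi\rangle$ of $v$ followed by a letter $i$ is the leaf to which the next tree sends $\langle v\rangle i$.

A leaf $u$ also stores *exclusions*. An exclusion is a pair $(e,a)$ together with a refuter $g$ for it such that $g(u)=1$. Let $z$ be a history of length at most $\tau$, and let $e$ be a writable wire or an output wire. The *prediction* $\operatorname{pred}(z,e)$ is the least letter $a$ such that $(e,a)$ is not excluded at any leaf $\langle z|_U\rangle$. It is $0$ if all letters are excluded.

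Up to tick $\tau$, the hypothesis builds a history from the system input and its own predictions, and outputs the predictions for the output wires. It only needs to remember the tick and one leaf per set $U$. After tick $\tau$, it copies the output of a *fallback* Moore machine $B$ that has been running on the same input.

A *local counterexample* is a tuple $(z,e,U,g)$ in which $U$ is closed, $|U|\le w$, $g$ is a refuter for $(e,\operatorname{pred}(z,e))$, and $g(z|_U)=1$.

**Algorithm 2** (clusterwise learning). Start with $\tau=0$, no sets $U$, and a one-state machine $B$ with the correct initial output. Repeat the following.

1. Submit the hypothesis. On a counterexample, let $T$ be its first tick with a wrong output, and cut it to length $T$.
2. If $T>\tau$, set $\tau:=T$. If now $\tau\ge|\Sigma^{\mathsf{in}}|$, use the counterexample to add one state to $B$. Go to step 1.
3. Otherwise compute a local counterexample (**AnalyzeCex**), add its set $U$ to the family if it is new, and add a leaf or an exclusion (**Refine**).

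**On Refine.** We first show that a local counterexample always yields progress.

**Lemma 4.1.** From a local counterexample, the learner can add a leaf, or exclude a new pair at some leaf.

*Proof.* Let $(z,e,U,g)$ be given, and put $a=\operatorname{pred}(z,e)$.

Suppose $(e,a)$ is not excluded at $\langle z|_U\rangle$. If $g(\langle z|_U\rangle)=1$, we add this exclusion and are done. Otherwise $g$ separates $z|_U$ from its representative.

Suppose instead that it is excluded. By the definition of predictions, every letter of $\Sigma_e$ is then excluded at some leaf $\langle z|_{U'}\rangle$, including the letter actually emitted after $z$. The stored refuter for that letter has value $1$ on $\langle z|_{U'}\rangle$ and $0$ on $z|_{U'}$. Trying one stored refuter per letter therefore finds such a separation.

In the remaining cases we thus have a test $g'$ and a word $v$ with $g'(v)\ne g'(\langle v\rangle)$. The values $g'(\langle v_{<i}\rangle v_{\ge i})$ differ for $i=0$ and $i=|v|$, so they differ for some $i$ and $i+1$. Then $u\mapsto g'(uv_{>i})$ is a test for tick $i+1$. It separates $\langle v_{<i}\rangle v_i$ from the leaf $\langle v_{\le i}\rangle$ to which this history is sent. Split that leaf with this test. The old label keeps its exclusions and the new one has none. ∎

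The fallback $B$ is maintained by the same splitting step, with a single tree for input words of all lengths. Each leaf outputs the true output after its label. If $B$ is wrong after $v$, the test "the current output equals the true output after $v$" separates $v$ from its representative. So each update adds exactly one state, and there are fewer than $n^k$ updates.

**On AnalyzeCex.** Fix a counterexample of length $T\le\tau$. The search below uses queries with this input word. Order the slots by tick, breaking ties in a fixed way.

A *split* at a slot $s=(e,t)$ is a pair of probe queries that force all slots before $s$, differ only at $s$, and have different answers. Let $z$ be their common history of length $t$. The split is

- *explicit* if both entries at $s$ are letters;
- *accusing* if the entries at $s$ are $*$ and $\operatorname{pred}(z,e)$;
- *narrow* if it comes with a readable wire $o$ on which the answers differ, and some blind walk starting at $\operatorname{tgt}e$ visits $\operatorname{src}o$ and the sources of all free slots after $s$.

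We will turn the counterexample into a narrow accusing split, and that split into a refuter.

**Lemma 4.2 (tracing).** Consider an explicit split at $(e,t)$ whose answers agree before tick $t'$. If a component $c$ is in different states in the two runs at tick $t'$, there is a blind walk from $\operatorname{tgt}e$ to $c$.

*Proof.* We use induction on $t'$. At some tick before $t'$, the component $c$ received different letters on some wire. If this happened at the slot $(e,t)$, then $c=\operatorname{tgt}e$. Otherwise the wire delivered different emitted letters. It is therefore unreadable, and its source was in different states at that earlier tick. ∎

The next lemma is the core of the algorithm. The natural induction would need the letters actually emitted on unreadable wires, and trying all possibilities would take exponential time. We use the predictions in their place. Whenever this substitution fails, it produces a later accusing split, which is progress too.

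**Lemma 4.3 (narrowing).** From an explicit split at $s$ with $F$ free slots, one can find, with $O(\sigma(F+1))$ probe queries, either

- (i) an accusing split at a later slot, or
- (ii) a narrow split at $s$ with the same entries at $s$ and before it.

*Proof.* Let $s=(e,t)$, and let the entries at $s$ be $a$ and $b$. We use induction on $F$. If $F=0$, take for $o$ a wire showing the earliest difference between the answers. The split is narrow by Lem. 4.2.

Otherwise let $s'=(e',t')$ be the first free slot. Write $A(\alpha,\beta)$ for the answer with entry $\alpha$ at $s$ and entry $\beta$ at $s'$. We know that $A(a,*)\ne A(b,*)$. If $A(a,\beta)\ne A(b,\beta)$ for some letter $\beta$, we recurse on that split. So assume
$$A(a,\beta)=A(b,\beta)\quad\text{for every letter }\beta. \tag{1}$$

By (1) and (F1), the answers $A(a,*)$ and $A(b,*)$ agree through tick $t'$. By (1) and (F2), the two runs emit different letters at $s'$. Hence $e'$ is unreadable, and Lem. 4.2 gives
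$$\text{a blind walk from }\operatorname{tgt}e\text{ through }\operatorname{src}e'\text{ to }\operatorname{tgt}e'. \tag{2}$$

Let $\beta_a$ and $\beta_b$ be the predictions for $s'$ in the two queries. They are defined because all earlier slots are forced. If $A(a,\beta_a)\ne A(a,*)$ or $A(b,\beta_b)\ne A(b,*)$, we have outcome (i). Otherwise
$$A(a,\beta_a)=A(a,*)\ne A(b,*)=A(b,\beta_b)=A(a,\beta_b).$$
The two ends form an explicit split at $s'$ with $F-1$ free slots. We recurse on it and pass on an outcome of type (i).

Otherwise the recursion returns new entries for the slots after $s'$, and a wire $o$. Define $A'$ like $A$, using these entries. Then $A'(a,\beta_a)$ and $A'(a,\beta_b)$ differ on $o$. Hence so do two neighbors in the sequence
$$A'(a,\beta_a),\quad A'(a,*),\quad A'(b,*),\quad A'(b,\beta_b),\quad A'(a,\beta_b).$$
A difference in the first or third pair is an accusing split at $s'$. A difference in the second or fourth pair is a split at $s$ with entries $a$ and $b$. That split is narrow, as witnessed by the walk (2) followed by the walk from the recursion.

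Each level makes $O(\sigma)$ queries and at most one recursive call. ∎

**Lemma 4.4.** A narrow accusing split at $(e,t)$, with $e$ unreadable, yields a local counterexample.

*Proof.* Let $z$ be the history before tick $t$, and put $a=\operatorname{pred}(z,e)$. Take the cones of $\operatorname{src}e$, of $\operatorname{src}o$, and of the sources of the free slots, and merge intersecting sets until all are disjoint. Let $U$ be the resulting set that contains $\operatorname{src}e$, and let $U'$ be the union of the others. Both are closed.

Since $e$ is unreadable, prepending $\operatorname{src}e$ to the witnessing walk gives a blind walk. The set $U$ lies in one of its clusters, so $|U|\le w$.

For a $U$-history $u$ of length $t$, modify both queries of the split by putting $u$ on the controls of $U$ before tick $t$. Let $g(u)=1$ if the two answers differ on $o$. Then $g(z|_U)=1$. By (F2), $g(u)=1$ implies that $a$ is not emitted on $e$ after $u$.

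It remains to show that $g$ is a test. The two answers agree through tick $t$ by (F1). The state of $U'$ at tick $t$ does not depend on $u$, because its controls were left unchanged. From tick $t$ on, every letter received in $U\cup U'$ is either fixed by the query or emitted within $U\cup U'$. Since $\operatorname{src}o\in U\cup U'$, the value $g(u)$ depends only on the state of $U$ after $u$. ∎

**Lemma 4.5.** From a counterexample with $T\le\tau$, a local counterexample can be found using a number of steps, probe queries and predictions polynomial in $T$ and $|\mathcal A|$.

*Proof.* Let $z$ be the history that the hypothesis builds on this input. If the true output after $z$ differs from the predicted one, a direct refuter suffices. Otherwise the query $z$ and the unforced query have different answers. Pass from the latter to the former by forcing the slots in order. At some step the answer changes, which gives an accusing split.

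Now suppose we have an accusing split at $s=(e,t)$ with prediction $a$. By (F2), the letter $b^*$ emitted at $s$ differs from $a$. If $e$ is readable, we again use a direct refuter.

Otherwise, apply Lem. 4.3 to each explicit split obtained by replacing the entry $*$ at $s$ with a letter $b$. By (F2), the choice $b=b^*$ gives one of these splits. If some call returns a later accusing split, restart from it. This happens at most once per slot.

If all calls return narrow splits, replace $b$ with $*$ in each of them and check whether the answers still differ on $o$. They do for $b=b^*$, because the entries before $s$ are unchanged. We have thus found a narrow accusing split, and Lem. 4.4 applies. ∎

**Query and Time Complexities.** We can now bound the whole algorithm.

**Theorem 4.6.** Alg. 2 solves Prob. 2.3 for all architectures, in time bounded by a fixed polynomial in $|\mathcal A|$, $m$ and $(k\ell n)^w$. For each fixed architecture it makes $O(mn^w)$ equivalence queries.

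*Proof.* We always have $\tau\le m$, and there are at most $k^w$ sets $U$. So there are at most $k^w(m+1)n^w$ leaves, each with at most $\sum_e|\Sigma_e|$ exclusions. By Lems. 4.1 and 4.5, every counterexample increases $\tau$, adds a leaf, or adds an exclusion. This bounds the number of rounds.

Building the automata takes one tree traversal for each leaf and each of at most $\ell^w$ letters. The machine $B$ has at most $m+1$ states, and it has more than one only if $|\Sigma^{\mathsf{in}}|\le m$. Every round therefore takes time polynomial in the stated quantities.

Finally, once $\tau\ge|\Sigma^{\mathsf{in}}|$, each increase of $\tau$ adds a state to $B$. Thus $\tau$ increases only finitely often, and the algorithm terminates. ∎

## 5 Matching Lower Bounds

### 5.1 Embedding an Intersection of Automata

A *layered automaton* of length $T\ge1$ and width $b$ is a deterministic acceptor for $\{0,1\}^T$ with at most $b$ states per position. Its transitions may depend on the position. Both lower bounds rest on the following construction, which makes probes useless.

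**Lemma 5.1.** For every architecture there are a constant $C$ and an output wire $o$ with the following property. Let $D_1,\dots,D_w$ be layered automata of length $T$ and width $b$, and put $D(z)=\bigwedge_iD_i(z)$. There is a $CTb$-state network such that:

1. On input $\operatorname{enc}(z)$, its last output on $o$ is $D(z)$. Here $\operatorname{enc}(z)$ has a fixed length $2T+O(1)$, carries $z_i$ on all input wires at tick $2i$, and is $0$ elsewhere.
2. Every probe query can be answered in polynomial time from $D_2,\dots,D_w$ and one evaluation of $D$.
3. If every internal wire is hidden or read-write, then $D_2,\dots,D_w$ are not needed in item 2.

*Proof.* Fix a blind walk $c_0,\dots,c_r$ with a cluster $U$ of size $w$. Call $c_j$ *active* if $K(c_j)\subseteq U$. By dropping an initial segment, we may assume that $c_0$ is active. In the situation of item 3, the cones along a blind walk are nested, so we take $r=0$. Give $D_1$ to $c_0$, and one of $D_2,\dots,D_w$ to each other member of $U$.

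Group the ticks into *rounds* of two, so that a wire carries two bits per round. Letters other than $1$ are read as $0$, and unspecified bits are $0$. Each component counts rounds and goes through three phases, after which it stays in a sink state.

*Phase 1 ($T+k$ rounds).* Fix a spanning forest of the components rooted at the input nodes. Let $d_c<k$ be the number of components strictly above $c$ in it. Each component copies the first bit from its parent wire to the first bit of its outgoing internal wires in the next round.

The *view* $z^c\in\{0,1\}^T$ of $c$ consists of the first bits it receives on its parent wire in rounds $d_c,\dots,d_c+T-1$. In round $k+i$, it sends $z^c_i$ as the second bit on its outgoing internal wires. In the same round it compares $z^c_i$ with the second bit on each unwritable incoming internal wire. It also feeds $z^c_i$ to its automaton, if it has one.

*Phase 2 ($k$ rounds).* A component sets its *flag* to $1$ exactly if all its comparisons succeeded and, in case it holds one of $D_2,\dots,D_w$, that automaton accepted. In each round it sends its flag on its unwritable outgoing internal wires, and conjoins its flag with those arriving on its unwritable incoming internal wires.

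Neither the comparisons nor the flags can be overwritten. So in any probe query, the final flag of $c$ is $1$ exactly if all members of $K(c)$ have the same view and those of $D_2,\dots,D_w$ located in $K(c)$ accept it.

*Phase 3.* The component $c_0$ creates a *token* bit $D_1(z^{c_0})$. The token moves one wire per round along the blind walk, and then along a fixed path ending in an output wire $o$. On the blind walk, each active $c_j$ conjoins it with its flag before sending it on.

The bits sent in a round depend only on earlier rounds. A component stores a counter, a state of its automaton and constantly many bits. It is therefore a Moore machine with $O(Tb)$ states.

The active cones cover $U$ and are connected by their intersections. Hence, unless the token is overwritten on the blind walk, it leaves $c_r$ with the value
$$(\text{all views in }U\text{ are equal})\ \wedge\ D(z^{c_0}). \tag{3}$$
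On the unforced input $\operatorname{enc}(z)$ all views equal $z$, which proves item 1.

For item 2, pad the query if it ends early. The traffic of Phase 1, and hence every view, is independent of the automata. The traffic of Phase 2 depends only on the views and on $D_2,\dots,D_w$. The token is unreadable while it is on the blind walk. If it is overwritten there, its value on leaving $c_r$ is determined by the last forced value and the flags. Otherwise it is given by (3). From then on it is only relayed or overwritten.

In the situation of item 3, the flags travel only on hidden wires and $r=0$. So (3) is all that is needed. ∎

For a hypothesis $H$, write $H(z)=1$ if its last output on $o$ for the input $\operatorname{enc}(z)$ is $1$, and $H(z)=0$ otherwise. Whenever $H(z)\ne D(z)$, the word $\operatorname{enc}(z)$ is a counterexample.

### 5.2 The Number of Queries

We build a target that looks like an equality test on long words, which no small hypothesis can represent. The learner gains useful information only from rare exceptions to equality. It needs about $n$ exceptions, and each costs about $n^h$ queries.

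**Theorem 5.2.** Fix an architecture and a constant $d\ge1$. Every learner whose hypotheses have at most $n^d$ states needs $\Omega(n^{h+1}/\log^{2h+1}n)$ queries, in the worst case, to succeed with probability $1/2$. The learner may be randomized and computationally unbounded.

*Proof.* Make every non-hidden internal wire read-write. This only helps the learner. The new architecture has control width $h$, and Lem. 5.1(3) applies to it.

Let $L=\lceil d\log n\rceil+1$. Let $p$ be the largest power of two with $C(2\log n+2L)(p+1)\le n$. Thus $p=\Theta(n/\log n)$.

*Public permutations.* Take permutations $\pi_{t,0},\pi_{t,1}$ of $[p]$ for $t\in[L]$. For $x\in\{0,1\}^L$ put $\rho_x=\pi_{L-1,x_{L-1}}\circ\dots\circ\pi_{0,x_0}$.

If the $\pi_{t,\beta}$ are independent and uniform, then $\rho_y^{-1}\rho_x$ is uniform for $x\ne y$, since some factor occurs in it exactly once. It has at least $2L$ fixed points with probability at most $1/(2L)!<4^{-L}$. We can therefore fix the $\pi_{t,\beta}$ so that all these permutations have fewer than $2L$ fixed points.

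*The target.* Draw secret permutations $\varphi_1,\dots,\varphi_h$ of $[p]$ independently and uniformly. For $j,j'\in[p]$ and $x,y\in\{0,1\}^L$, let
$$D_i(j,x,y,j')=1\iff\rho_x(\varphi_i(j))=\rho_y(\varphi_i(j')).$$
The input lists $j$ in binary, then $x$, then $y$ reversed, then $j'$ in binary. A layered automaton of width $p+1$ reads $j$, applies $\varphi_i$, $\rho_x$, $\rho_y^{-1}$ and $\varphi_i^{-1}$ in turn, and compares the result with $j'$. So Lem. 5.1 gives an $n$-state network.

*The teacher.* The teacher keeps a set $J\subseteq[p]$, initially empty. An evaluation of $D(j,x,y,j')$ is *risky* if $x\ne y$ and $\{j,j'\}\not\subseteq J$. It is a *hit* if it is risky and has value $1$. After a hit, $j$ and $j'$ are added to $J$. For $x=y$ the value is $1$ exactly when $j=j'$. So the value of a non-risky evaluation is determined by the restrictions of the $\varphi_i$ to $J$.

Put $r=p/4$. Before the $r$-th hit we have $|J|\le p/2-2$, and the teacher acts as follows.

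- It answers a probe query with one evaluation.
- Given a hypothesis $H$, it takes the least $j\notin J$. It then takes the first pair $(x,y)$ for which $H(j,x,y,j)$ differs from the truth value of $x=y$, and evaluates $D(j,x,y,j)$. If this is not a hit, the word is a counterexample and is returned. Otherwise it starts again with the enlarged $J$.

The pair exists because $H$ has fewer than $2^L$ states. Indeed, two words $x\ne x'$ lead $H$ to the same state, so $H(j,x,x,j)=H(j,x',x,j)$.

Each query causes at most one evaluation that is not a hit. If the learner succeeds within $Q$ queries, there are therefore $r$ hits among the first $Q+r$ evaluations.

*Counting hits.* Fix the learner's coins and a set $I$ of $r$ positions among the first $Q+r$ evaluations. Consider a modified game in which risky evaluations are declared hits at the positions in $I$, and are given the value $0$ elsewhere. This game inspects the $\varphi_i$ only on $J$. Conditioned on its past, they are thus independent uniform extensions of their restrictions to $J$.

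Consider a risky evaluation in this game. If $j=j'$, then $D_i=1$ requires $\varphi_i(j)$ to be one of fewer than $2L$ fixed points. If $j\ne j'$, one of the two indices is outside $J$, and given the image of the other, at most one image for it works. In both cases at least $p/2$ images are equally likely. So the true value of $D$ is $1$ with conditional probability at most $(4L/p)^h$.

If the first $r$ real hits occur exactly at $I$, the two games coincide until then, and every declared hit is a true one. Whether a declared hit was true is determined by the restrictions to $J$ afterwards, so the conditional bounds multiply. Summing over $I$, the success probability is at most
$$\binom{Q+r}{r}\Bigl(\frac{4L}{p}\Bigr)^{hr}\le\Bigl(\frac{3(Q+r)}{r}\Bigl(\frac{4L}{p}\Bigr)^{h}\Bigr)^{r}.$$
This is at most $2^{-r}$ whenever $Q+r\le\frac r6\bigl(\frac{p}{4L}\bigr)^h$. The right-hand side is $\Theta(n^{h+1}/\log^{2h+1}n)$. Averaging gives a fixed target with the same bound. ∎

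### 5.3 Polynomial-Time Learners

**Assumption 5.3.** There is a family $F_\kappa\colon\{0,1\}^\lambda\to\{0,1\}$, indexed by random keys $\kappa$, with the following properties. Each $F_\kappa$ has a fan-in-two circuit of depth $O(\log\lambda)$. No polynomial-size oracle circuits distinguish $F_\kappa$ from a uniformly random function with non-negligible advantage.

This follows, for example, from the decisional Diffie–Hellman assumption or from the hardness of factoring Blum integers, against nonuniform adversaries [19]. By Barrington's theorem [7], each $F_\kappa$ is computed by a width-$5$ branching program of length $\lambda^c$, for a constant $c$. Each step of such a program inspects one input bit.

**Theorem 5.4.** Suppose Assumption 5.3 holds. Fix an architecture, $0<\varepsilon<1$, and a possibly randomized learner running in time polynomial in $n$ and $m$, of any degree. For all large $n$ there are an $n$-state network and a teacher such that, with probability $1-o(1)$, the first $n^{w-\varepsilon}$ hypotheses all receive counterexamples of length at most $n^\varepsilon$.

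*Proof.* The target has almost $n^w$ *identifiers*, each protected by its own password. Put $\delta=\varepsilon/(2w(c+2))$ and $\lambda=\lceil n^\delta\rceil$.

*The target.* An identifier $x$ consists of $w$ blocks of $a$ bits, where $a$ is chosen below. Its password $\operatorname{pw}(x)\in\{0,1\}^\lambda$ has $i$-th bit $F_\kappa(x,i)$, with $(x,i)$ padded to $\lambda$ bits. For $y\in\{0,1\}^\lambda$ put
$$z(x,y)=x^{\lambda^c}y_0\;x^{\lambda^c}y_1\cdots x^{\lambda^c}y_{\lambda-1},$$
where $x^{\lambda^c}$ denotes $\lambda^c$ copies of $x$. This word has length $T=\lambda(\lambda^caw+1)$.

The automaton $D_j$ stores the $j$-th block of the first copy of $x$, and checks that all other copies agree on this block. In addition, $D_1$ runs the branching program for $F_\kappa(\cdot,i)$ on the $i$-th group of copies, one step per copy, and checks the result against $y_i$.

All these automata have width at most $5\cdot2^a+1$, and only $D_1$ depends on the key. Their intersection $D$ accepts exactly the words $z(x,\operatorname{pw}(x))$.

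Let $a$ be maximal with $CT(5\cdot2^a+1)\le n$. For large $n$, the pair $(x,i)$ fits in $\lambda$ bits and $T\le n^{(c+2)\delta}$. Hence $|\operatorname{enc}(z)|\le n^\varepsilon$ and $n^{w-\varepsilon}\le2^{aw}\le n^w$. Take the network of Lem. 5.1.

*The teacher.* For the $i$-th hypothesis $H$, where $i\le2^{aw}$, the teacher uses the $i$-th identifier $x$. It draws $n^{w+1}$ independent uniform *decoys* from $\{0,1\}^\lambda$. Among the decoys and $\operatorname{pw}(x)$, it looks for a word $y$ with $H(z(x,y))\ne D(z(x,y))$, and returns the corresponding counterexample. If there is none, it *gives up* and answers in any valid way from then on. It suffices to show that giving up has probability $o(1)$.

*The ideal game.* Stop the game when the teacher gives up or the identifiers are exhausted. Until then all counterexamples are short, so the learner's time is bounded by a polynomial in $n$. By Lem. 5.1(2), the whole game can be simulated in polynomial time with oracle access to $F_\kappa$. Replace this oracle by a uniformly random function, and cut the learner off at the same time bound. The passwords are now independent and uniform.

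Modify the game once more: when answering probe queries, treat $D(z(x,y))$ as $0$ for every identifier $x$ that the teacher has not yet used. In the modified game, each password is independent of everything that happens before its identifier is used. The two games diverge only if a probe query guesses such a password, which has probability at most $\operatorname{poly}(n)2^{-\lambda}$.

When $x$ is used in the modified game, its password and its decoys are independent and identically distributed given $H$. Unless a decoy equals the password, giving up requires $H$ to accept the password and reject every decoy. By symmetry this has probability at most $1/(n^{w+1}+1)$. Summing over at most $n^w$ identifiers, the teacher gives up in the ideal game with probability at most $1/n+\operatorname{poly}(n)2^{-\lambda}$.

Since $n$ is polynomial in $\lambda$, Assumption 5.3 shows that the real game differs only by a negligible amount. Averaging fixes a suitable key. ∎

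For $w>h+1$, Thm. 3.3 shows that the restriction to polynomial time cannot be dropped.

**Corollary 5.5 (dichotomy).** Under Assumption 5.3, a class of architectures has a learner running in time polynomial in $|\mathcal A|$, $\ell$, $n$ and $m$ if and only if its control width is bounded. The "if" direction is unconditional.

*Proof.* One direction is Thm. 4.6. Conversely, suppose the width is unbounded and a learner runs in time $(|\mathcal A|\ell nm)^d$. Fix a member of the class with $w>2d+1$. While $m\le n$, the learner makes $O(n^{2d})$ steps. This contradicts Thm. 5.4 with $\varepsilon=1/2$. ∎

## 6 Conclusions and Future Work

For every known network graph and every choice of readable and writable wires, we determined two exponents. With unlimited computation and hypotheses of polynomially many states, the exponent for queries is $h+1$. For polynomial-time learners and short counterexamples, the exponent for equivalence queries is $w$, assuming pseudorandom functions in $\mathsf{NC}^1$. Both widths depend only on the architecture, so a placement of probes can be assessed before any component is run.

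Several questions remain. We do not know whether the factor $m$ in the number of equivalence queries of Thm. 4.6 can always be removed. The exponent of the running time is determined only up to a constant factor. Finally, our bounds are worst-case and our algorithms have not been implemented. It would be useful to combine Alg. 2 with the redundancy elimination of [10] and to evaluate it on partially instrumented systems.
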